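# Exact adaptive rates in a periodic Berkson errors-in-variables model without moments of the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the periodic Berkson model $Y=f(X-W)+\xi$, where $X,W,\xi$ are independent, $f$ has a known uniform bound, and $W$ has a known ordinary smooth density of order $\delta>1$. The law of $X$ is unknown and dominates a positive multiple of Lebesgue measure. The law of $\xi$ is unknown and arbitrary: no moment, density or symmetry is needed. We construct adaptive wavelet estimators of $f-\int f$ and of the derivatives of $f$. Under the mean integrated squared error, they attain the minimax rate of the same model with Gaussian noise, which we determine, logarithms included. This holds over all Besov balls with $s>0$ and $p,r\ge1$ on which uniform consistency is possible. For $f$ itself, the rate is unchanged if the noise is symmetric. Over centered noises with a bounded moment of order $\alpha\in(1,2]$, the exact additional cost is $n^{-2(\alpha-1)/\alpha}$.

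## 1 Introduction

Consider i.i.d. observations $(Y_v,X_v)$ satisfying
$$Y_v=f(Z_v)+\xi_v,\qquad X_v=Z_v+W_v,\qquad v=1,\dots,2n. \tag{1.1}$$
The covariates take values in $\mathbb T=\mathbb R/\mathbb Z$, the variables $X_v,W_v,\xi_v$ are independent, and $W_v$ has a known density $g$. The sample size is written $2n$ because we split the sample once. We wish to recover $f^{(d)}$, $d\ge0$, under the mean integrated squared error (MISE).

The closest earlier result is Theorem 5.2 of Chesneau [5]. There the design is uniform, $g$ is ordinary smooth of order $\delta>1$, and the noise is centered with a finite variance, which enters the thresholds. A hard thresholding estimator attains the rate $(\ln n/n)^{2s/(2s+2\delta+2d+1)}$ over $B^s_{p,r}(M)$, provided that $p\ge2$ or $s>(2\delta+2d+1)/p$.

Other nonparametric methods for Berkson errors are given in [7, 10, 15]. Like [5], they deconvolve the conditional mean of $Y$ and work with a noise of finite variance. Without covariate error, local medians can handle very heavy tails [3], but a median does not commute with convolution by $g$. Exact adaptive rates for inverse problems over Besov balls were obtained by Johnstone and Paul [11] in the Gaussian sequence model.

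We show that no moment is needed in (1.1), except possibly to determine the additive constant in $f$. The starting point is the identity
$$\mathbb E(e^{itY_1}\mid X_1=x)=(g\star u_t)(x),\qquad u_t=\mathbb E(e^{it\xi_1})\,e^{itf}. \tag{1.2}$$
This is a deconvolution problem with bounded responses, and the phase of its solution is $tf$ up to a constant. It leads to four improvements of [5, Theorem 5.2].

1. For $f-\int f$ and for all derivatives, the noise may have any distribution. For $f$ itself, we find the exact cost of having only a moment of order $\alpha\in(1,2]$.
2. The logarithmic factor is removed, and we prove matching lower bounds in model (1.1).
3. Every $s>0$ is covered when $d=0$. When $d\ge1$ we also require $s>1/p-1/2$, which is necessary.
4. The design law may be unknown and irregular, provided it is bounded below. The case of an unknown design was left open in [5].

Empirical characteristic functions were used against long tails in linear regression by Chambers and Heathcote [4], and phase functions were used in linear errors-in-variables models in [14]. Our levelwise penalty is of the type studied in [2, 11]. The new steps are the deconvolution of (1.2) followed by phase extraction, a screening rule that exploits the constant modulus of $u_t$, and lower bounds that control the nonlinear dependence of the likelihood on $f$.

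Section 2 lists the assumptions and Section 3 the facts on wavelets and Besov balls. Section 4 defines the estimators, Section 5 states the results, and Section 6 proves them.

## 2 Assumptions and notations

For a function $h$ on $\mathbb T$, put $\mathcal F(h)(\ell)=\int_0^1h(x)e^{-2i\pi\ell x}dx$. As in [5], a constant $C_*>0$ is known such that
$$\|f\|_\infty\le C_*, \tag{2.1}$$
and there are $c_g,C_g>0$ and $\delta>1$ such that
$$c_g(1+\ell^2)^{-\delta/2}\le|\mathcal F(g)(\ell)|\le C_g(1+\ell^2)^{-\delta/2},\qquad \ell\in\mathbb Z. \tag{2.2}$$
For some unknown $c_X>0$, the design satisfies
$$\mathbb P(X_1\in A)\ge c_X\,\mathrm{Leb}(A)\quad\text{for every Borel set }A\subseteq\mathbb T. \tag{2.3}$$

To state uniform bounds, let $\mathcal N(\sigma)$ be the set of noise laws with $\mathbb P(|\xi_1|\le\sigma)\ge3/4$. Every law on $\mathbb R$ belongs to some $\mathcal N(\sigma)$, and the estimators do not use $\sigma$.

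Without a centering condition, $\int f$ is not identifiable. Our first target is therefore
$$f_d=f^{(d)}-\int_0^1f^{(d)}.$$
Thus $f_0=f-\int f$, and $f_d=f^{(d)}$ for $d\ge1$. The characteristic functions of $\xi_1$ and $Y_1$ are denoted by $\chi_\xi$ and $\chi_Y$.

## 3 Wavelets and Besov balls

### 3.1 Periodized Meyer wavelets

Let $\psi$ be a real Meyer wavelet in the Schwartz class, and let $\psi_{j,k}$ be the periodization of $2^{j/2}\psi(2^j\cdot-k)$. The constant $1$ and the $\psi_{j,k}$, for $j\ge0$ and $0\le k<2^j$, form an orthonormal basis of $L^2(\mathbb T)$. The support of $\mathcal F(\psi_{j,k})$ lies in $\{2^j/3\le|\ell|\le2^{j+2}/3\}$; see [13].

The coefficients of a real or complex function $h$ are written $\beta_{-1}=\int h$ and $\beta_{j,k}=\int h\psi_{j,k}$. We put $\beta_j=(\beta_{j,k})_k$.

### 3.2 Besov balls

For $s>0$ and $p,r\in[1,\infty]$, $B^s_{p,r}(M)$ is the ball of radius $M>0$ for the norm
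$$\|h\|_{B^s_{p,r}}=|\beta_{-1}|+\big\|\big(2^{j(s+1/2-1/p)}\|\beta_j\|_p\big)_{j\ge0}\big\|_r.$$
We use the following standard facts. The last two pass from $\mathbb R$ to $\mathbb T$ by localization.

- **(B1)** We have $\|h\|_{B^{s+d}_{p,r}}\asymp|\int h|+\|h^{(d)}\|_{B^s_{p,r}}$. The Sobolev norm satisfies $\|h\|_{H^d}^2\asymp|\beta_{-1}|^2+\sum_j2^{2dj}\|\beta_j\|_2^2$. See [13].
- **(B2)** If $F$ is smooth with $F(0)=0$, and $h$ is real with $\|h\|_\infty\le1$, then $\|F(h)\|_{B^s_{p,r}}\le C\|h\|_{B^s_{p,r}}$, with $C$ independent of $h$. See [1, Theorem 2.87].
- **(B3)** For a fixed $b\in C_c^\infty((0,1))$, we have $\|\sum_{j,k}c_{j,k}b(2^j\cdot-k)\|_{B^s_{p,r}}\le C\|(2^{j(s-1/p)}\|c_j\|_p)_j\|_r$. See [8].

Our parameter set is
$$\mathcal B=\{f:\mathbb T\to\mathbb R:\ \|f\|_\infty\le C_*,\ f^{(d)}\in B^s_{p,r}(M)\}.$$

## 4 Estimators

**Choice of the frequency.** Put $t_0=1/(4C_*)$, $\mathcal T=\{t_02^{-k}:k\ge0\}$ and
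$$\hat\chi(t)=\frac1n\sum_{v=n+1}^{2n}e^{itY_v}.$$
Let $\hat t$ be the largest maximizer of $t|\hat\chi(t)|$ on $\mathcal T$, and set $\hat a=\hat\chi(\hat t)$, which is nonzero. We first estimate
$$u=\chi_\xi(\hat t)\,e^{i\hat tf}.$$

**Wavelet coefficient estimators.** Let $N=\lfloor n/(\ln n)^2\rfloor$ and
$$\mathbf E=(e^{2i\pi\ell X_v})_{v\le n,\,|\ell|\le N},\qquad \Gamma=\mathbf E^*\mathbf E/n,\qquad \mathbf U=(e^{i\hat tY_v})_{v\le n}.$$
Let $\hat\lambda\le1$ be the smallest eigenvalue of $\Gamma$. If $\hat\lambda=0$, the estimators $\hat f_d$ and $\hat f^S$ below are set to zero. Otherwise define
$$\hat c=\Gamma^{-1}\mathbf E^*\mathbf U/n,\qquad u^R(x)=\sum_{|\ell|\le N}\frac{\hat c_\ell}{\mathcal F(g)(\ell)}e^{2i\pi\ell x}.$$
Let $\hat\beta_{-1}$ and $\hat\beta_{j,k}$ be the wavelet coefficients of $u^R$. Define $j_1$ and $\varepsilon_j$ by
$$\tfrac12n^{1/(2\delta+1)}<2^{j_1}\le n^{1/(2\delta+1)},\qquad \varepsilon_j=c_g^{-1}2^{(j+1)\delta}(n\hat\lambda)^{-1/2}.$$

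**Penalized estimator.** Put $\mathrm{pen}_j(0)=0$ and
$$\mathrm{pen}_j(k)=64\,\varepsilon_j^2\big(k\ln(70\cdot2^j/k)+5\ln n\big),\qquad1\le k\le2^j.$$
Let $\hat S_j$ minimize $\sum_{k\notin S}|\hat\beta_{j,k}|^2+\mathrm{pen}_j(|S|)$ over $S\subseteq\{0,\dots,2^j-1\}$. This only requires sorting the coefficients. Set
$$\hat u=\hat\beta_{-1}+\sum_{j=0}^{j_1}\sum_{k\in\hat S_j}\hat\beta_{j,k}\psi_{j,k}.$$

**Screened estimator.** For $d\ge1$, put $\tilde u=\hat u$. For $d=0$, we change the selection rule at the finest levels. Let
$$m_n=\lfloor\sqrt{\ln n}\rfloor,\quad q_m=\lceil8\delta m\rceil,\quad\bar q=q_{m_n},\quad h_q=2^{q-j_1},\quad z_q=2^{-5q/4}.$$
Let $\Lambda(x)=4(1+4\pi^2x^2)^{-2}$, and let $\Lambda_q$ be the periodization of $h_q^{-1}\Lambda(\cdot/h_q)$. It is a probability density, with $\mathcal F(\Lambda_q)(\ell)=(1+h_q|\ell|)e^{-h_q|\ell|}$. Define
$$\hat V_q(x)=\|\hat u\|_2^2-|(\Lambda_q\star u^R)(x)|^2.$$
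Since $|u|$ is constant, $\hat V_q(x)$ estimates a local variance of $u$ around $x$.

At a level $j=j_1-m$ with $0\le m\le m_n$, the function $\tilde u$ keeps the coefficient $\hat\beta_{j,k}$ if and only if
$$|\hat\beta_{j,k}|>m\varepsilon_j\quad\text{and}\quad\hat V_q(k2^{-j})>z_q\ \text{ for all }q\in\{q_m,\dots,\bar q\}. \tag{4.1}$$
At all other levels, $\tilde u$ has the same coefficients as $\hat u$.

**Phase estimators.** Fix a smooth, compactly supported $\Phi:\mathbb C\to\mathbb R$ that equals $\arg z$ on $\{1/2\le|z|\le2,\ |\arg z|\le1\}$. Let $\Pi$ be the metric projection of $L^2(\mathbb T)$ onto its ball of radius $n$. With $\hat w=\Phi(\tilde u/\hat a)$, our main estimator is
$$\hat f_d=\Pi\Big(\hat t^{-1}\big(\hat w^{(d)}-\textstyle\int\hat w^{(d)}\big)\Big). \tag{4.2}$$

For $f$ itself, we take $d=0$ and use
$$\hat f^S=\Pi\Big(\hat t^{-1}\big(\hat w+\arctan(\operatorname{Im}\hat a/\operatorname{Re}\hat a)\big)\Big),\qquad\hat f^C=\hat f_0+\hat\mu. \tag{4.3}$$
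The arctangent is taken to be $0$ if $\operatorname{Re}\hat a=0$. The number $\hat\mu$ is the median of the averages of $Y_v-(g\star\hat f_0)(X_v)$ over three fixed disjoint blocks of $\lfloor n/3\rfloor$ indices. This is the classical median-of-means device.

These estimators depend only on the data, $g$, $C_*$ and $d$.

## 5 Results

Put
$$\nu=\delta+d,\qquad s'=s+\tfrac12-\tfrac1p,\qquad s_c=(2\nu+1)\big(\tfrac1p-\tfrac12\big).$$
Suppose that
$$p,r\in[1,\infty],\qquad s>0,\qquad\text{and }\ s'>0\text{ if }d\ge1. \tag{5.1}$$
Define the rate
$$\rho_n=\begin{cases}
n^{-2s/(2s+2\nu+1)}&\text{if }s>s_c&\text{(zone I)},\\[2pt]
(\ln n/n)^{1-p/2}(\ln n)^{(1-p/r)_+}&\text{if }s=s_c&\text{(zone II)},\\[2pt]
(\ln n/n)^{s'/(s'+\nu)}&\text{if }s<s_c,\ s+d>1/p&\text{(zone III)},\\[2pt]
n^{-sp/(2\delta+1)}&\text{if }s<s_c,\ s+d\le1/p&\text{(zone IV)}.
\end{cases}$$
Zones II–IV require $p<2$, and zone IV requires $d=0$.

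**Theorem 5.1.** *Consider (1.1) under (2.1)–(2.3) and (5.1), and let $\sigma>0$. There are $C$ and $n_0$ such that, for all $n\ge n_0$, all $f\in\mathcal B$ and all noise laws in $\mathcal N(\sigma)$,*
$$\mathbb E\|\hat f_d-f_d\|_2^2\le C\rho_n.$$
*The constants depend on the noise only through $\sigma$, and on the design only through $c_X$.*

All the parameters covered by [5, Theorem 5.2] lie in zone I. There, Theorem 5.1 removes the logarithmic factor as well as the moment assumption.

For the lower bound, consider a positive $C^2$ noise density $\varphi$. Put
$$\underline\varphi(y)=\min_{|z|\le C_*}\varphi(y-z),\qquad\overline\varphi(y)=\max_{|z|\le C_*}\big(|\varphi'(y-z)|+|\varphi''(y-z)|\big),$$
and assume that
$$\int_{\mathbb R}\overline\varphi^{\,2}/\underline\varphi<\infty. \tag{5.2}$$
Gaussian, Cauchy and Student densities satisfy this condition.

**Theorem 5.2.** *Consider (1.1) under (2.2), with a uniform design and a known noise density satisfying (5.2). Under (5.1), there is $c>0$ such that, for large $n$,*
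$$\inf_{\tilde f}\sup_{f\in\mathcal B,\ \int f=0}\mathbb E\|\tilde f-f^{(d)}\|_2^2\ge c\rho_n,$$
*where the infimum is over all estimators. If instead $d\ge1$ and $0<s\le1/p-1/2$, the left side is bounded away from zero.*

Each $\mathcal N(\sigma)$ contains a Gaussian law, so $\rho_n$ is the minimax rate in the setting of Theorem 5.1. The rates in zones I–III coincide with those found in [11] for Gaussian sequences. Zone IV is caused by the bound (2.1). Its exponent also occurs in the deconvolution of bounded densities [12].

**Theorem 5.3.** *Consider (1.1) under (2.1)–(2.3), with $d=0$, $s>0$ and $p,r\in[1,\infty]$. Let $\sigma>0$. The following statements hold for large $n$.*

*(a) Uniformly over $f\in\mathcal B$ and over the laws in $\mathcal N(\sigma)$ that are symmetric about zero,*
$$\mathbb E\|\hat f^S-f\|_2^2\le C\rho_n.$$

*(b) Let $\alpha\in(1,2]$. Uniformly over $f\in\mathcal B$ and over the laws with $\mathbb E\xi_1=0$ and $\mathbb E|\xi_1|^\alpha\le\sigma^\alpha$,*
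$$\mathbb E\|\hat f^C-f\|_2^2\le C\big(\rho_n+n^{-2(\alpha-1)/\alpha}\big).$$

*Both rates are minimax over the stated classes, already for the uniform design.*

In zone I, the rate in (b) equals the Gaussian rate if and only if
$$\alpha\ge1+\frac{s}{s+2\delta+1}.$$
This threshold is always less than $2$.

**Conclusion and perspectives.** In the setting considered here, the tails of the noise can slow down only the estimation of $\int f$. The independence of $\xi_1$ from $(X_1,W_1)$, also assumed in [5], is essential to (1.2). Heteroscedastic noise, an unknown $g$ and the range $\delta\le1$ are not treated.

## 6 Proofs

Throughout, $n$ is large enough. The constants $c,C>0$ may change from line to line and are uniform over the classes in the statements.

### 6.1 Auxiliary results

Propositions 6.1–6.5 are stated under the assumptions of Theorem 5.1. Let $\mathcal G$ be the $\sigma$-field generated by $X_1,\dots,X_n$ and $Y_{n+1},\dots,Y_{2n}$. We write $\mathbb P'$ and $\mathbb E'$ for conditioning on $\mathcal G$.

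**Proposition 6.1.** *There is $\Omega\in\mathcal G$ with $\mathbb P(\Omega^c)\le Cn^{-4}$ on which $\hat t,|\hat a|,\hat\lambda\ge c$ and*
$$\Phi(u/\hat a)=\hat tf+\vartheta,\qquad\vartheta=\arg\big(\chi_\xi(\hat t)/\hat a\big)\in[-\tfrac12,\tfrac12]. \tag{6.1}$$

**Proof of Proposition 6.1.** We have $\chi_Y(t)=\chi_\xi(t)\,\mathbb Ee^{itf(Z_1)}$. For $t\in\mathcal T$, we have $|tf|\le1/4$. Hence the last factor has modulus in $[\cos\frac14,1]$ and argument in $[-\frac14,\frac14]$.

Put $\kappa=\frac13\min(t_0,1/(4\sigma))$. Some $t\in\mathcal T$ lies in $[3\kappa,1/(2\sigma)]$. For this $t$,
$$|\chi_\xi(t)|\ge\tfrac34\cos\tfrac12-\tfrac14>0.4,$$
so $t|\chi_Y(t)|\ge\kappa$. Define
$$\Omega=\Big\{\sup_{t\in\mathcal T}t|\hat\chi(t)-\chi_Y(t)|\le\kappa/12\Big\}\cap\{\hat\lambda\ge c_X/2\}.$$
The first condition is automatic for $t\le\kappa/24$. By Hoeffding's inequality at the finitely many other points, it fails with probability at most $Ce^{-cn}$.

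For the second condition we use, as in [6], the matrix Chernoff inequality [16]. It states that a sum $\Sigma$ of independent positive semidefinite $D\times D$ matrices of norm at most $R$ satisfies
$$\mathbb P\big(\lambda_{\min}(\Sigma)\le\mu/2\big)\le De^{-\mu/(8R)},\qquad\mu=\lambda_{\min}(\mathbb E\Sigma).$$
For $\Sigma=n\Gamma$ we have $D=R=2N+1$, and $\mu\ge nc_X$ by (2.3). The failure probability is thus at most $ne^{-c(\ln n)^2}$.

On $\Omega$, we have $\hat t|\hat a|\ge11\kappa/12$ and $\hat t|\chi_Y(\hat t)|\ge10\kappa/12$. Therefore $\hat t,|\hat a|\ge c$ and $|\hat a/\chi_Y(\hat t)-1|\le1/10$. It follows that $\chi_\xi(\hat t)/\hat a$ has modulus in $[1/2,2]$ and that $|\vartheta|\le\frac14+\arcsin\frac1{10}<\frac12$. Since $|\hat tf|\le1/4$, (6.1) follows. ∎

Up to the end of Proposition 6.5 we work conditionally on $\mathcal G$, on $\Omega$. Then $u$ is fixed, $|u|\le1$, and $\varepsilon_j\asymp2^{\delta j}n^{-1/2}$. Let $\beta_{j,k}$ denote the coefficients of $u$, and put $e_{j,k}=\hat\beta_{j,k}-\beta_{j,k}$.

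**Proposition 6.2.** *Let $w$ be a trigonometric polynomial of degree at most $N$, and put $\|w\|_g^2=\sum_\ell|\mathcal F(w)(\ell)/\mathcal F(g)(\ell)|^2$. For every $x>0$,*
$$\mathbb P'\Big(\operatorname{Re}\int(u^R-u)\bar w>(1+\sqrt{2x})\,\|w\|_g(n\hat\lambda)^{-1/2}\Big)\le e^{-x}.$$

**Proof of Proposition 6.2.** Let $c^0=(\mathcal F(g\star u)(\ell))_{|\ell|\le N}$. By (1.2), $\mathbf U=\mathbf Ec^0+\varrho+\zeta$, where $\zeta=\mathbf U-\mathbb E'\mathbf U$ has conditionally independent coordinates. By the Cauchy–Schwarz inequality and $\delta>1$,
$$|\varrho_v|\le\sum_{|\ell|>N}|\mathcal F(g)(\ell)\mathcal F(u)(\ell)|\le CN^{1/2-\delta}\le n^{-1/2}.$$
Hence $\|\varrho\|_2\le1$.

The matrix $\mathbf B=\Gamma^{-1}\mathbf E^*/n$ satisfies $\mathbf B\mathbf B^*=\Gamma^{-1}/n$, and $\hat c-c^0=\mathbf B(\varrho+\zeta)$. So the integral in the statement equals $\langle\varrho+\zeta,y\rangle$ for a $\mathcal G$-measurable vector $y$ with $\|y\|_2\le\|w\|_g(n\hat\lambda)^{-1/2}$.

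The contribution of $\varrho$ is at most $\|y\|_2$. Each $\operatorname{Re}(\zeta_v\bar y_v)$ is centered and takes values in an interval of length $2|y_v|$. Hoeffding's inequality completes the proof. ∎

If $w$ is a unit vector in the span of a level $j\le j_1$, then (2.2) gives $\|w\|_g(n\hat\lambda)^{-1/2}\le\varepsilon_j$. In particular,
$$\mathbb P'(|e_{j,k}|>x\varepsilon_j)\le Ce^{-cx^2},\qquad x\ge0. \tag{6.2}$$

**Proposition 6.3.** *Let $Q_j=\min_S\{\sum_{k\notin S}|\beta_{j,k}|^2+\mathrm{pen}_j(|S|)\}$. There is an event $\Omega'$ with $\mathbb P'(\Omega'^c)\le Cn^{-4}$ on which $|\hat\beta_{-1}-\beta_{-1}|^2\le C\ln n/n$ and*
$$\sum_k|\hat\beta_{j,k}\mathbf 1_{\{k\in\hat S_j\}}-\beta_{j,k}|^2\le5Q_j,\qquad0\le j\le j_1.$$

**Proof of Proposition 6.3.** The first bound follows from Proposition 6.2 with $w\in\{\pm1,\pm i\}$.

Write $\|\cdot\|_S$ for the Euclidean norm over the indices in $S$. At level $j$ there are at most $(e2^j/k)^k$ sets $S$ of size $k$. The unit sphere of $\mathbb C^S$ has a $1/2$-net of size at most $25^k$. Apply Proposition 6.2 at every point of these nets, with $x=k\ln(70\cdot2^j/k)+5\ln n$. Outside an event of probability at most $Cn^{-4}$, we obtain, for all $j\le j_1$ and all nonempty $S$,
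$$\|e_j\|_S^2\le4\varepsilon_j^2(1+\sqrt{2x})^2\le\tfrac14\mathrm{pen}_j(|S|).$$

Fix $j$ and $S$, and drop the index $j$. The definition of $\hat S$ gives
$$\|\hat\beta\|^2_{S\setminus\hat S}+\mathrm{pen}(|\hat S|)\le\|\hat\beta\|^2_{\hat S\setminus S}+\mathrm{pen}(|S|)\le2\|\beta\|^2_{S^c}+\tfrac12\mathrm{pen}(|\hat S|)+\mathrm{pen}(|S|).$$
Consequently,
$$\begin{aligned}\|e\|^2_{\hat S}+\|\beta\|^2_{\hat S^c}&\le\tfrac14\mathrm{pen}(|\hat S|)+\|\beta\|^2_{S^c}+2\|\hat\beta\|^2_{S\setminus\hat S}+\tfrac12\mathrm{pen}(|S|)\\&\le5\|\beta\|^2_{S^c}+\tfrac52\mathrm{pen}(|S|).\qquad∎\end{aligned}$$

For $p>2$, the space $B^s_{p,r}$ embeds in $B^s_{2,\infty}$, and $\rho_n$ is the same for both. In the upper bounds we may therefore assume $p\le2$. Put
$$\theta_{j,k}=2^{dj}\beta_{j,k},\qquad\tau=\nu(2-p)-s'p=p(s_c-s).$$
Let $s_*=s'$ if $s+d>1/p$, and $s_*=sp/2$ otherwise. Then $s_*>0$.

Applying (B1) and (B2) to $\cos(\hat tf)-1$ and $\sin(\hat tf)$ gives $\|u\|_{B^{s+d}_{p,r}}\le C$. Hence, for a sequence with $\|(M_j)\|_r\le C$,
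$$\|\theta_j\|_p\le M_j2^{-js'},\qquad\|\theta_j\|_2\le C2^{-js_*}. \tag{6.3}$$
When $s+d>1/p$, the second bound follows from $\|\cdot\|_2\le\|\cdot\|_p$. Otherwise $d=0$, and $|u|\le1$ gives $|\beta_{j,k}|\le C2^{-j/2}$. Then $\|\beta_j\|_2^2\le\|\beta_j\|_\infty^{2-p}\|\beta_j\|_p^p\le C2^{-jsp}$.

**Proposition 6.4.**

*(a) In all zones, $\sum_{j>j_1}\|\theta_j\|_2^2\le C2^{-2s_*j_1}\le C\rho_n$.*

*(b) In zones I–III, $\sum_{j\le j_1}2^{2dj}Q_j\le C\rho_n$.*

*(c) In zone IV, $\sum_{j\le j_1}Q_j\le C\rho_n\ln n$ and $\sum_{j<j_1-m_n}Q_j\le C\rho_n$.*

*(d) If $d=0$, then in all zones*
$$\sum_{m=0}^{m_n}\sum_k\min\big(|\beta_{j_1-m,k}|^2,(m+1)^2\varepsilon_{j_1-m}^2\big)\le C\rho_n.$$

**Proof of Proposition 6.4.** For (a), suppose first that $s+d>1/p$. Then $2s'/(2\delta+1)>s'/(s'+\nu)$. If $s\ge s_c$, the latter exponent is at least $2s/(2s+2\nu+1)$, which equals $1-p/2$ at $s=s_c$. Suppose next that $s+d\le1/p$. Then $2^{-2s_*j_1}\asymp n^{-sp/(2\delta+1)}$, and $sp/(2\delta+1)\ge2s/(2s+2\delta+1)$ if $s\ge s_c$. Together with (6.3), this proves (a).

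Let $T_j=\sum_k\min(|\theta_{j,k}|^2,2^{2\nu j}\ln n/n)$. We have $\mathrm{pen}_j(k)\le Ck\varepsilon_j^2\ln n$ and $\min(x^2,y^2)\le x^py^{2-p}$ for $x,y\ge0$. Thus (6.3) gives
$$2^{2dj}Q_j\le CT_j\le C\min\big(M_j^p(\ln n/n)^{1-p/2}2^{\tau j},\ 2^{-2s_*j}\big). \tag{6.4}$$
Also, the $m$-th term in (d) is at most $CT_{j_1-m}$.

*Zone II.* Here $\tau=0$, and Hölder's inequality gives $\sum_{j\le j_1}M_j^p\le C(\ln n)^{(1-p/r)_+}$. So $\sum_{j\le j_1}T_j\le C\rho_n$, which proves (b) and (d).

*Zone III.* Here $\tau>0$ and $s_*=s'$. Split the sum at $2^j\asymp(n/\ln n)^{1/(2s'+2\nu)}$. Use the first bound in (6.4) below this level and the second above it. Both geometric sums are at most $C\rho_n$, which proves (b) and (d).

*Zone IV.* Here $\tau>0$ and $n^{-(1-p/2)}2^{\tau j_1}\asymp\rho_n$. Hence $Q_{j_1-m}\le C\rho_n2^{-\tau m}\ln n$. This proves (c), since $2^{-\tau m_n}\ln n\le C$. The inequality $\min(x^2,y^2)\le x^py^{2-p}$ bounds the $m$-th term in (d) by $C\rho_n(m+1)^{2-p}2^{-\tau m}$, which proves (d).

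*Zone I.* Here $\tau<0$. Choose $j_2$ with $2^{j_2}\asymp n^{1/(2s+2\nu+1)}$, so that $n^{-(1-p/2)}2^{\tau j_2}\asymp\rho_n$. For $j\le j_2$, take $S$ to be the whole level. These levels contribute at most
$$C\sum_{j\le j_2}2^{2\nu j}(2^j+\ln n)/n\le C\rho_n.$$

For $j>j_2$, put $\lambda_j=2^{\nu j}n^{-1/2}$ and $S=\{k:|\theta_{j,k}|>\lambda_j\}$. By (6.3), both $|S|$ and $\lambda_j^{-2}\|\theta_j\|_{S^c}^2$ are at most
$$k_j=C(2^{-js'}/\lambda_j)^p\asymp2^j\,2^{-p(s+\nu+1/2)(j-j_2)}.$$
The function $x\mapsto x\ln(70\cdot2^j/x)$ increases on $(0,2^j]$, and its value at $1$ is at least $c\ln n$. Therefore $\mathrm{pen}_j(|S|)\le C\varepsilon_j^2k_j(1+j-j_2)$, and
$$2^{2dj}Q_j\le C\lambda_j^2k_j(1+j-j_2)\le C\rho_n2^{\tau(j-j_2)}(1+j-j_2).$$
Summing proves (b). Finally, (6.4) bounds the sum in (d) by $C\rho_n2^{\tau(j_1-m_n-j_2)}\ln n$. This is at most $C\rho_n$, because $j_1-j_2\ge c\ln n$. ∎

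**Proposition 6.5.** *If $d=0$, then $\mathbb E'(\|\tilde u-u\|_2^2\mathbf 1_{\Omega'})\le C\rho_n$.*

**Proof of Proposition 6.5.** By Propositions 6.3 and 6.4, only the levels $j=j_1-m$ with $0\le m\le m_n$ remain to be treated. At these levels, $\varepsilon_j^2\asymp2^{-j_1-2\delta m}$. Put $x_k=k2^{-j}$. In what follows $q_m\le q\le\bar q$, so $2^{-j}\le h_q\le1$.

*Step 1: the local variance.* Since $|u|$ is constant,
$$V_q(x):=\|u\|_2^2-|(\Lambda_q\star u)(x)|^2=\min_{z\in\mathbb C}\int_0^1\Lambda_q(x-y)|u(y)-z|^2dy.$$
We have $\int\psi=0$ and $|\psi(2^jy)|\le C\Lambda(y/h_q)$. For every $z\in\mathbb C$, the Cauchy–Schwarz inequality gives
$$|\beta_{j,k}|^2\le\|\psi\|_1\int_{\mathbb R}|\psi(2^j(y-x_k))|\,|u(y)-z|^2dy.$$
Minimizing over $z$ yields
$$|\beta_{j,k}|^2\le Ch_qV_q(x_k). \tag{6.5}$$

Let $\bar s=\min(s_*,3/4)$. By Parseval's identity and (6.3),
$$\int V_q\le C\sum_\ell|\mathcal F(u)(\ell)|^2\min(1,h_q^2\ell^2)\le Ch_q^{2\bar s}.$$
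Since $\Lambda(x)\le C\Lambda(y)$ for $|x-y|\le1$, we have $V_q(x)\le CV_q(y)$ for $|x-y|\le h_q$. Thus $\sum_kV_q(x_k)\le C2^j\int V_q$. The set $\mathcal E_{j,q}=\{k:V_q(x_k)>z_q/2\}$ therefore satisfies
$$|\mathcal E_{j,q}|\le C2^jh_q^{2\bar s}/z_q\le C2^{j-2\bar sj_1+3q}. \tag{6.6}$$

*Step 2: its estimation.* We claim that, for each $x$,
$$\mathbb P'\big(\Omega'\cap\{|\hat V_q(x)-V_q(x)|>z_q/2\}\big)\le\pi_q:=C\exp(-c2^{q/2}). \tag{6.7}$$
On $\Omega'$, Propositions 6.3 and 6.4 give $\|\hat u-u\|_2^2\le C\rho_n\ln n\le n^{-c}$, whereas $z_q\ge2^{-C\sqrt{\ln n}}$. Hence $|\|\hat u\|_2^2-\|u\|_2^2|\le z_q/8$. Since $|\Lambda_q\star u|\le1$, the event in (6.7) forces
$$|(\Lambda_q\star(u^R-u))(x)|>z_q/8.$$

The frequencies $|\ell|>N$ contribute at most $z_q/16$ to this quantity, because $h_qN\ge\sqrt n$ and $\mathcal F(\Lambda_q)$ decays exponentially. The other frequencies give $\int(u^R-u)\bar w$ for a trigonometric polynomial $w$ with
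$$\|w\|_g^2\le Ch_q^{-2\delta-1}\le Cn2^{-3q}.$$
Proposition 6.2, applied to $\pm w$ and $\pm iw$, bounds the probability by $C\exp(-cz_q^22^{3q})$. This is (6.7).

*Step 3: discarded coefficients.* Let $C_1$ be a large constant. Discarding a coefficient with $|\beta_{j,k}|\le C_1(m+1)\varepsilon_j$ costs at most $C\min(|\beta_{j,k}|^2,(m+1)^2\varepsilon_j^2)$.

Suppose that $|\beta_{j,k}|>C_1(m+1)\varepsilon_j$. If the first condition in (4.1) fails, then $|\beta_{j,k}|\le2|e_{j,k}|$. By (6.2), the expected cost of this event is at most $C\varepsilon_j^2$. For the second condition, (6.5) and $q\ge8\delta m$ give
$$V_q(x_k)\ge cC_1^22^{-q-2\delta m}\ge2z_q.$$
By (6.7), the probability that $\Omega'$ holds and the second condition fails is at most $\sum_{q\ge q_m}\pi_q\le C2^{-(2\delta+1)m}$. Since $|\beta_{j,k}|^2\le C2^{-j}\le C2^{(2\delta+1)m}\varepsilon_j^2$, the expected cost is again at most $C\varepsilon_j^2$.

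By Proposition 6.4(d), the discarded coefficients contribute at most $C\rho_n$.

*Step 4: kept coefficients.* Those with $|\beta_{j,k}|>\varepsilon_j$ cost at most $C\varepsilon_j^2$ each in expectation. Their total is at most $C\rho_n$, by Proposition 6.4(d).

If $|\beta_{j,k}|\le\varepsilon_j$, keeping the coefficient forces $|e_{j,k}|>(m-1)\varepsilon_j$. Let $P_k$ be the conditional probability that $\Omega'$ and the second condition in (4.1) both hold. By (6.2) and the Cauchy–Schwarz inequality, the expected cost on $\Omega'$ is at most $C\varepsilon_j^2e^{-cm^2}P_k^{1/2}$.

By (6.7), $P_k\le\pi_q$ whenever $k\notin\mathcal E_{j,q}$. Classify the indices $k$ by the largest $q\in\{q_m,\dots,\bar q\}$ with $k\notin\mathcal E_{j,q}$, if there is one. This gives
$$\sum_kP_k^{1/2}\le|\mathcal E_{j,q_m}|+\sum_{q=q_m}^{\bar q-1}|\mathcal E_{j,q+1}|\,\pi_q^{1/2}+2^j\pi_{\bar q}^{1/2}.$$
Note that $2^j\varepsilon_j^2\le C$ and $\pi_{\bar q}^{1/2}\le1/n$.

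If $s_*>1/2$, the right side of (6.6) is less than $1$. All the sets $\mathcal E_{j,q}$ are then empty, and the total cost is at most $C/n$. If $s_*\le1/2$, then (6.6) and Proposition 6.4(a) bound the total cost by
$$C\sum_{m\ge0}e^{-cm^2}\big(2^{-2s_*j_1+3q_m}+n^{-1}\big)\le C\rho_n.\qquad∎$$

For the lower bounds, it is not enough to make $g\star f$ small, because the data also contain information on $g\star F(f)$ for nonlinear $F$. We hide this information by placing identical bumps on sets with equal power sums. Such sets come from the classical pigeonhole argument for the Prouhet–Tarry–Escott problem [9, Chapter XXI].

Fix an integer $D>\delta$, and put $L=D(D-1)/2+2$ and $R_0=L^{L+D}$. From now on, $p$ again ranges over $[1,\infty]$.

**Proposition 6.6.** *Take the design and noise of Theorem 5.2, with $s>0$ and $p,r\in[1,\infty]$. Let $R\ge R_0$ be an integer, $J$ a finite set of levels, and $K_j\ge1$ integers for $j\in J$. Put $a_j=2^{j(\delta+1/2)}\sqrt{\ln R/n}$. Suppose that*
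$$R\sum_{j\in J}K_j2^{-j}\le1,\qquad\max_{j\in J}a_j^2R^{2\delta-1}\le C_0,\qquad\Big\|\Big(2^{j(s'+\nu)}K_j^{1/p}\sqrt{\tfrac{\ln R}n}\Big)_{j\in J}\Big\|_r\le C_0. \tag{6.8}$$
*Then the minimax risk in Theorem 5.2 is at least*
$$c\,\frac{\ln R}{n}\sum_{j\in J}K_j2^{2\nu j},$$
*where $c>0$ may depend on $C_0$ but not on $n$, $R$, $J$ or $(K_j)$.*

**Proof of Proposition 6.6.**

*Step 1: the hypotheses.* The set $\{0,\dots,R-1\}$ has at least $(R/L)^L$ subsets $A$ of size $L$. The vector $(\sum_{k\in A}k^l)_{1\le l<D}$ takes at most $L^{D-1}R^{L-2}$ values. Since $R\ge R_0$, there is a family $\mathcal A$ of $R$ such subsets that have the same power sums of orders $0,\dots,D-1$.

Fix a nonzero $b\in C_c^\infty((0,1))$ with $|b|\le1$ and $\int x^lb(x)dx=0$ for $0\le l<D$. For each $j\in J$, take $K_j$ intervals $I=[x_I,x_I+R2^{-j})$, called cells. Place them consecutively from $0$, in order of increasing $j$. By (6.8) they fit in $[0,1)$, and $x_I\in2^{-j}\mathbb Z$ for a cell of level $j$.

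For a choice of $A_I\in\mathcal A$ in each cell, define
$$f(x)=\gamma\sum_{j\in J}a_j\sum_{I\text{ of level }j}\ \sum_{k\in A_I}b\big(2^j(x-x_I)-k\big).$$
The bumps have disjoint supports, and $\int f=0$. By (6.8), (B1) and (B3), $f\in\mathcal B$ for a small enough constant $\gamma\in(0,1]$.

*Step 2: the information in one cell.* Let $f$ and $\check f$ differ in a single cell of level $j$, where they use the sets $A$ and $A'$. Put $h=2^{-j}$, $a=\gamma a_j$ and $F_y(z)=\varphi(y-z)$.

Under $f$, the density of $(X_1,Y_1)$ is $(g\star F_y(f))(x)$. This density, like the one under $\check f$, is at least $\underline\varphi(y)$. Bounding the Kullback divergence by the $\chi^2$ divergence, we obtain for the full sample
$$\mathrm{KL}\le2n\int\frac{\|g\star\Delta_y\|_2^2}{\underline\varphi(y)}dy,\qquad\Delta_y=F_y(f)-F_y(\check f).$$

Let $G=F_y(ab)-F_y(0)$, which is supported in $(0,1)$. Write $\hat G(\omega)=\int G(x)e^{-i\omega x}dx$ and
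$$P(\omega)=\sum_{k\in A}e^{-ik\omega}-\sum_{k\in A'}e^{-ik\omega}.$$
Since the bumps have disjoint supports,
$$|\mathcal F(\Delta_y)(\ell)|=h\,|\hat G(2\pi h\ell)|\,|P(2\pi h\ell)|.$$
Taylor's formula gives $|G-F_y'(0)ab|\le\overline\varphi(y)a^2$. The vanishing moments of $b$ and the equality of the power sums then give, respectively,
$$|\hat G(\omega)|\le C\overline\varphi(y)\big(a\min(1,|\omega|^D)+a^2\big),\qquad|P(\omega)|\le C\min(1,|R\omega|^D).$$
It follows that
$$|\mathcal F(\Delta_y)(\ell)|\le C\overline\varphi(y)\,h\big(a\min(1,|h\ell|^D)+a^2\min(1,|Rh\ell|^D)\big).$$

For $0<z\le1$, we have $\sum_{\ell\ne0}|\ell|^{-2\delta}\min(1,|z\ell|^{2D})\le Cz^{2\delta-1}$. Using this with $z=h$ and $z=Rh$, together with (2.2), (5.2) and (6.8), we get
$$\mathrm{KL}\le Cna^2h^{2\delta+1}\big(1+a^2R^{2\delta-1}\big)\le C\gamma^2\ln R\le\tfrac14\ln R$$
for $\gamma$ small enough.

*Step 3: summation over the cells.* Draw the $A_I$ independently and uniformly from $\mathcal A$. Fix a cell $I$ of level $j$, and condition on the choices in the other cells. By Fano's inequality, any estimator of $A_I$ errs with probability at least
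$$1-\frac{\frac14\ln R+\ln2}{\ln R}\ge\frac12.$$
Distinct choices of $A_I$ give $d$-th derivatives whose squared distance in $L^2(I)$ is at least
$$\gamma^2a_j^22^{j(2d-1)}\|b^{(d)}\|_2^2=c\,2^{2\nu j}\ln R/n.$$
Minimum distance decoding shows that the Bayes risk on $I$ is at least one eighth of this quantity. Summing over the disjoint cells completes the proof. ∎

### 6.2 Proofs of the main results

**Proof of Theorem 5.1.** We have $\|f_d\|_2\le C\le n$. Hence $\Pi$ does not increase the loss, and the loss is always at most $4n^2$. The complement of $\Omega\cap\Omega'$ thus contributes at most $Cn^{-2}$. On $\Omega$, (6.1) gives
$$\|\hat f_d-f_d\|_2\le C\|\Phi(\tilde u/\hat a)-\Phi(u/\hat a)\|_{H^d}. \tag{6.9}$$

If $d=0$, the right side is at most $C\|\tilde u-u\|_2$, because $\Phi$ is Lipschitz and $|\hat a|\ge c$. Proposition 6.5 gives the result.

If $d\ge1$, zone IV does not occur and $\tilde u=\hat u$. On $\Omega\cap\Omega'$, (B1) and Propositions 6.3 and 6.4 give
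$$\|\hat u-u\|_{H^d}^2\le C\rho_n.$$
Also $\|u\|_{H^d}\le C$ by (6.3). Thus $w_0=u/\hat a$ and $w_1=\hat u/\hat a$ lie in a fixed ball of $H^d$. Identifying $\mathbb C$ with $\mathbb R^2$, write
$$\Phi(w_1)-\Phi(w_0)=\int_0^1\nabla\Phi\big(w_0+z(w_1-w_0)\big)\cdot(w_1-w_0)\,dz.$$
Derivatives of order less than $d$ are uniformly bounded on that ball. The chain rule therefore shows that the gradient factor is bounded in $H^d$. Since $H^d(\mathbb T)$ is an algebra, the right side of (6.9) is at most $C\|\hat u-u\|_{H^d}\le C\rho_n^{1/2}$. ∎

**Proof of Theorem 5.2.** We apply Proposition 6.6. Below, $\eta>0$ is a sufficiently small constant.

*Zone I.* Take $R=R_0$, a single level with $2^j\asymp n^{1/(2s+2\nu+1)}$, and $K_j=\lfloor2^j/R_0\rfloor$. Then $a_j\to0$ and (6.8) holds. The resulting bound is $c2^{j(2\nu+1)}/n\asymp\rho_n$.

*Zone II.* Choose $\alpha_1,\alpha_2$ such that
$$\frac1{2s+2\nu+1}<\alpha_1<\alpha_2<\min\Big(\frac1{2s'+2\nu},\frac1{2\delta+1}\Big).$$
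If $r>p$, let $J=\{j:n^{\alpha_1}\le2^j\le n^{\alpha_2}\}$. If $r\le p$, let $J$ consist of one of these levels. Take $R=\lfloor n^\eta\rfloor$ and
$$K_j=\Big\lceil|J|^{-p/r}\big(2^{j(s'+\nu)}\sqrt{\ln n/n}\big)^{-p}\Big\rceil.$$
By the choice of $\alpha_2$, the quantity inside the ceiling tends to infinity and $a_j\le n^{-c}$, uniformly on $J$. By the choice of $\alpha_1$, $K_j2^{-j}\le n^{-c}$. Hence (6.8) holds for small $\eta$. Since $p(s'+\nu)=2\nu$, the bound is
$$c|J|^{1-p/r}(\ln n/n)^{1-p/2}\asymp\rho_n.$$

*Zone III.* Take $R=\lfloor n^\eta\rfloor$, a single level with $2^j\asymp(n/\ln n)^{1/(2s'+2\nu)}$, and $K_j=1$. Then $a_j\le C2^{-j(s+d-1/p)}\le n^{-c}$, so (6.8) holds for small $\eta$. The bound is $c2^{-2js'}\asymp\rho_n$.

*Zone IV.* Take $R=R_0$, $j=j_1$ and $K_j=\lceil2^{j(1-sp)}\rceil$. Then $a_j\le C$, $K_j2^{-j}\to0$ and $2^{j(s-1/p)}K_j^{1/p}\le C$. So (6.8) holds, and the bound is $c2^{-jsp}\asymp\rho_n$.

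Finally, let $d\ge1$ and $s'\le0$. Take $R=R_0$, a single level with $2^j\asymp n^{1/(2s'+2\nu)}$, and $K_j=1$. Then $a_j\asymp2^{-j(s+d-1/p)}\to0$ and (6.8) holds. The bound is $c2^{-2js'}\ge c$. ∎

**Proof of Theorem 5.3.** Both noise classes contain a centered Gaussian law. Theorem 5.2 therefore gives the lower bound $c\rho_n$ in both cases.

(a) Here $\chi_\xi(\hat t)$ is real. On $\Omega$, the definition of $\vartheta$ gives $\arctan(\operatorname{Im}\hat a/\operatorname{Re}\hat a)=-\vartheta$. By (6.1), $\|\hat f^S-f\|_2\le C\|\tilde u-u\|_2$ on $\Omega$. We conclude as for Theorem 5.1.

(b) By Markov's inequality the noise belongs to $\mathcal N(4\sigma)$, so $\mathbb E\|\hat f_0-f_0\|_2^2\le C\rho_n$. The variables $\eta_v=Y_v-(g\star f)(X_v)$ are i.i.d. and centered, with $\mathbb E|\eta_v|^\alpha\le C$. Moreover,
$$Y_v-(g\star\hat f_0)(X_v)=\int f+\eta_v+\big(g\star(f_0-\hat f_0)\big)(X_v).$$
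Let $\bar\eta$ be the median of the three block averages of the $\eta_v$. The last term above is at most $\|g\|_2\|\hat f_0-f_0\|_2$ in absolute value, for every $v$. Hence
$$\Big|\hat\mu-\int f\Big|\le|\bar\eta|+\|g\|_2\|\hat f_0-f_0\|_2.$$

The von Bahr–Esseen inequality [17] states that $\mathbb E|\sum\eta_v|^\alpha\le2\sum\mathbb E|\eta_v|^\alpha$ for independent centered variables and $1\le\alpha\le2$. So each block average exceeds $xn^{-(\alpha-1)/\alpha}$ in absolute value with probability at most $Cx^{-\alpha}$. For the median to do so, two independent averages must, which has probability at most $Cx^{-2\alpha}$. Since $2\alpha>2$, integration gives $\mathbb E\bar\eta^2\le Cn^{-2(\alpha-1)/\alpha}$. This proves the upper bound.

For the remaining lower bound, let $B$ equal $\frac\sigma2(4n)^{1/\alpha}$ with probability $1/(4n)$, and $0$ otherwise. Put $b_n=\mathbb EB=\frac\sigma2(4n)^{-(\alpha-1)/\alpha}$. Consider the two models
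$$(f,\xi_1)=(0,0)\qquad\text{and}\qquad(f,\xi_1)=(b_n,\,B-b_n).$$
Both belong to the class for large $n$. Under the second, all $2n$ responses vanish with probability at least $1/2$. The two sample laws therefore satisfy $\mathbb P_1\ge\mathbb P_0/2$. For any estimator $\tilde f$, the sum of the two risks is at least
$$\tfrac12\mathbb E_0\big(\|\tilde f\|_2^2+\|\tilde f-b_n\|_2^2\big)\ge b_n^2/4\asymp n^{-2(\alpha-1)/\alpha}.\qquad∎$$
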